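# A Short Proof of Finite Termination for the Marcotte–Wu Cutting Plane Method in Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcotte and Wu gave a cutting plane method for minimizing a concave function with quadratic decay over a polytope. For every tolerance $\epsilon>0$, we give a short proof that the method stops at an $\epsilon$-global minimizer. The proof uses one lemma and allows the cuts to be made at arbitrary vertices. We also reprove that their pivoting method finds a strictly local minimizer of a continuously differentiable, strictly concave function. An example, whose objective is concave but not strictly concave, shows that the cutting plane method can run forever when $\epsilon=0$.

## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in C\},$$

with $f$ concave and $C\subset\mathbb R^n$ a nonempty polytope. Some vertex of $C$ is optimal, but there may be many other local minimizers. A feasible point is an *$\epsilon$-global minimizer* if its value exceeds the minimum by at most $\epsilon$.

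Tuy [1] introduced cuts that discard a region around a vertex on which $f$ stays above a prescribed level. Methods based on these cuts have been made finite by conditions on the depth of the cuts [2], by facial cuts [3], and by deepening the cuts [4]. Marcotte and Wu [5] use a volume test. They make Tuy's cut when the test succeeds, and delete a single vertex when it fails. Their main result [5, Theorem 3.1] is that this method ends at an $\epsilon$-global minimizer.

The only proof of that result known to us is the original, which is prepared by three lemmas. We keep its plan of counting first volume and then vertices, and simplify the rest.

- Vertex deletion is read off from the facets of the hull of the remaining vertices. One simplex step shows that the required inequalities are cuts of the algorithm.
- Accuracy follows by looking at the single iteration that discards a fixed optimal vertex.
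- Local minimality is never used, so the proof is independent of the local search.

The proof also covers two situations left untreated in [5]: the dimension may drop, and the set whose volume is tested may be only partly removed.

We take $\epsilon>0$, as in [5, Lemma 3.2] and as the volume argument there requires. The initialization in [5] also admits $\epsilon=0$. With that value the method becomes Tuy's own, whose convergence is listed in [5] as open. Example 3.1 shows that termination can then fail for concave functions satisfying the growth condition of [5].

Section 2 treats the pivoting method. Section 3 contains the main theorem and can be read on its own. Section 4 concludes.

## 2. Reaching a Strictly Local Minimizer

The problem in this section is

$$(P)\qquad \min\{f(x)\mid x\in R\},\qquad R=\{x\mid Ax=b,\ x\ge0\},\quad A\in\mathbb R^{m\times n}.$$

**Assumption 1.** *The objective is a strictly concave function of class $C^1$.*

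**Assumption 2.** *The matrix $A$ has full row rank, and $R$ is a nonempty polytope.*

**Notation.** At an iterate $x^k$, let $F_k$ be the face of $R$ on which the linear function $x\mapsto\nabla f(x^k)x$ is least.

**Algorithm I** ([5], with the simplex pivots grouped into one step). Start from a vertex $x^0$. To *move to* $y$ means to put $x^{k+1}=y$ and begin the next iteration.

1. Find a vertex $y\in F_k$ by the simplex method with an anticycling rule. If $y\ne x^k$, move to $y$.
2. If all nonbasic reduced costs are positive, stop. Otherwise, if $x^k$ is nondegenerate, pivot in a nonbasic variable of zero reduced cost and move to the resulting vertex.
3. Minimize and maximize each coordinate over $F_k$ by the simplex method. If this gives a vertex other than $x^k$, move to it. Otherwise stop.

**Theorem 2.1** ([5, Theorem 2.1]). *Under Assumptions 1 and 2, Algorithm I is finite and its last iterate is a strictly local minimizer of $(P)$.*

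*Proof.* Every move leads to a vertex $y\ne x^k$ of $R$ lying in $F_k$. In Step 2 this holds because the pivot has zero reduced cost and positive finite length. In Step 3 it holds because a vertex of a face is a vertex of $R$. Strict concavity gives

$$f(y)<f(x^k)+\nabla f(x^k)(y-x^k)\le f(x^k),$$

so no vertex recurs and the algorithm stops.

Either stopping rule implies $F_k=\{x^k\}$. Hence, for some $c>0$, the inequality $\nabla f(x^k)(x-x^k)\ge c\|x-x^k\|$ holds at all vertices $x$ of $R$. By the triangle inequality it holds throughout $R$. Thus $f(x)-f(x^k)\ge c\|x-x^k\|-o(\|x-x^k\|)>0$ for feasible $x\ne x^k$ near $x^k$. ∎

## 3. The Cutting Plane Method and the $\epsilon$-Global Minimizer

We turn to

$$(Q)\qquad \min\{f(x)\mid x\in\bar R\},$$

where $\bar R\subset\mathbb R^n$ is a nonempty polytope. As in [5], $f:\mathbb R^n\to\mathbb R$ is concave and, for some $\hat x$ and $\sigma_1,\sigma_2>0$,

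$$\sigma_1\|x-\hat x\|^2\le -f(x)\le\sigma_2\|x-\hat x\|^2. \tag{1}$$

Hyperplanes, normal vectors and volumes are taken relative to the affine hull of the current polytope. This is the reduction of dimension prescribed in [5].

We use two textbook facts [6, Theorem 2.15 and Lemma 3.6]. First, within its affine hull a polytope is the intersection of its facet half-spaces. Second, if a vertex $z$ of a polytope $P$ has neighbors $v_1,\dots,v_p$, then

$$P\subseteq z+\operatorname{cone}(v_1-z,\dots,v_p-z). \tag{2}$$

In particular, a vertex that does not minimize a linear function has a neighbor of smaller value.

**Definition 3.1** ([5, Definition 3.2]). Let $z$ be a vertex of a polytope $P$ of dimension $d\ge1$. An inequality $\pi^T(x-z)\ge1$ is a *valid cut* for $(z,P)$ if it holds at all other vertices of $P$ and is tight at $d$ affinely independent neighbors of $z$.

**Lemma 3.1.** *The points of $P$ satisfying all valid cuts for $(z,P)$ form the convex hull $P'$ of the vertices other than $z$.*

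*Proof.* All valid cuts hold on $P'$. Conversely, $P'$ is obtained from $P$ by inequalities that fail at $z$ and are each tight at $d$ affinely independent vertices of $P$. Indeed, if $\dim P'=d$, take the facet inequalities of $P'$ that fail at $z$, since the others hold on all of $P$. If $\dim P'<d$, then $P$ is a pyramid over $P'$, and the hyperplane of its base suffices.

Write such an inequality as $\pi^T(x-z)\ge1$. A vertex of $P$ at which it is tight does not minimize $\pi^Tx$ on $P$, so it has a neighbor of smaller value. That neighbor can only be $z$. Hence the inequality is a valid cut. ∎

Sorting facets by the side on which $z$ lies is the classical beneath–beyond idea [7, Section 5.2]. A related use of the simplex method, and the nondegenerate case of the lemma, appear in [8, Proposition 7 and Corollary 8].

**Algorithm II** ([5]). Fix $\epsilon>0$, $L\ge0$ and a vertex $x^0$ of $\bar R_1=\bar R$. Read $\epsilon/0$ as $+\infty$. Iteration $k=1,2,\dots$ is as follows.

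1. If $\bar R_k=\emptyset$, stop and return $x^{k-1}$. Otherwise choose a vertex $z$ of $\bar R_k$. Put $x^k=z$ if $f(z)\le f(x^{k-1})$, and $x^k=x^{k-1}$ if not. If $\bar R_k=\{z\}$, put $\bar R_{k+1}=\emptyset$ and end the iteration.
2. For each neighbor $v_i$ of $z$, find $\alpha_i>0$ such that $u_i=z+\alpha_i(v_i-z)$ satisfies $f(u_i)=f(x^k)-\epsilon$.
3. Choose a vertex solution $\pi$ of the system $\pi^T(u_i-z)\ge1$ (all $i$). Let $S_k$ index its tight inequalities, and put $W_k=\operatorname{conv}(z,\ v_i: i\in S_k)$.
4. If $\operatorname{vol}(W_k)\ge\epsilon/L$, form $\bar R_{k+1}$ by adding the *Tuy cut* $\pi^T(x-z)\ge1$ to $\bar R_k$. Otherwise add all valid cuts for $(z,\bar R_k)$.

**Remark.** In [5], $z$ is a strictly local minimizer. By concavity such a point is not the midpoint of a feasible segment, so it is a vertex and Step 1 includes this choice. The numbers $\alpha_i$ exist because $f$ is continuous, $f(z)>f(x^k)-\epsilon$, and $f\to-\infty$ along rays by (1). The system in Step 3 is feasible because $z$ is a vertex. It has a vertex solution because the vectors $u_i-z$ span the current space.

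**Theorem 3.1** ([5, Theorem 3.1]). *Let $f$ be concave and satisfy (1), and let $\epsilon>0$ and $L\ge0$. Every run of Algorithm II is finite and returns an $\epsilon$-global minimizer of $(Q)$. A run that makes no Tuy cut returns a global minimizer.*

*Proof. Termination.* Suppose a run is infinite. The polytopes are nested, so from some iteration on they have the same affine hull, of dimension $d\ge1$. Consider only these iterations.

Put $M=\max_{\bar R}f-\min_{\bar R}f$ and $\theta=\epsilon/(M+\epsilon)$. For $0\le t\le\theta$, concavity gives

$$f(z+t(v_i-z))\ge f(z)-tM>f(x^k)-\epsilon .$$

Hence $\alpha_i>\theta$, and $\theta\,\pi^T(v_i-z)=\theta/\alpha_i<1$ for $i\in S_k$. A Tuy cut therefore removes the whole subset $z+\theta(W_k-z)$ of $\bar R_k$, whose volume is at least $\theta^d\epsilon/L$. So there are only finitely many Tuy cuts. After them, each iteration lowers the number of vertices by Lemma 3.1, a contradiction.

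*Accuracy.* Fix an optimal vertex $x^*$ of $\bar R$, and take $k$ with $x^*\in\bar R_k\setminus\bar R_{k+1}$. Since $\bar R_k\subseteq\bar R$, the point $x^*$ is a vertex of $\bar R_k$.

If iteration $k$ adds valid cuts, then $x^*=z$, so $f(x^k)\le f(x^*)$. If it adds a Tuy cut, we use Tuy's argument [1, 2]. By (2), $x^*-z=\sum_i\lambda_i(u_i-z)$ with all $\lambda_i\ge0$, and

$$\sum_i\lambda_i\le\pi^T(x^*-z)<1 .$$

Thus $x^*$ is a convex combination of $z$ and the $u_i$, which gives $f(x^*)\ge f(x^k)-\epsilon$. The values $f(x^k)$ never increase, so both claims follow. ∎

**Remark.** The factor $\theta$ is needed because a Tuy cut may leave part of $W_k$ in place, even at a strictly local minimizer. For $f(x)=-x^2$, $\bar R=[-1,3]$, $x^0=z=-1$, $\epsilon=3$ and $L=1$, we have $W_1=[-1,3]$, but only $[-1,2)$ is removed.

The following example is not part of the proof. It shows that Theorem 3.1 needs both $\epsilon>0$ and the volume test, even when $z$ is always a strictly local minimizer.

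**Example 3.1.** Write $x=(s,t,y)\in\mathbb R^3$. Put $\ell_0=0$, and let $\ell_k=\ell_{k-1}+2^{-k}t$ for odd $k$ and $\ell_k=\ell_{k-1}+2^{-k}s$ for even $k$. All coefficients of these linear forms lie in $[0,2/3)$. Let $P_k$ be given by

$$0\le s+2t\le2,\quad 0\le 2s+t\le2,\quad s\le1,\quad t\le1,\quad \ell_j(s,t)\le y\le2\quad(0\le j\le k).$$

Take $\bar R=P_1$, $\hat x=(\tfrac12,\tfrac12,2)$, and

$$g=\min\{6(s+2t),\ 6(2s+t),\ 6(2-s-t),\ 6+y-3s-t,\ 6+y-s-3t\},$$

$$f=\min\{g-5,\ -\tfrac1{10}\|x-\hat x\|^2\}.$$

The function $f$ is concave. It equals the quadratic term both near $\hat x$ and far from $\hat x$, and never exceeds it, so (1) holds. Consider either of two settings:

- (a) $\epsilon=0$, $L>0$ and $x^0=(0,0,0)$;
- (b) $\epsilon=3$ and $x^0=(1,0,0)$, with the Tuy cut made regardless of volume.

In both, $f(x^0)-\epsilon=-5$ and only Tuy cuts are made. We show by induction that some run has $\bar R_k=P_k$ and $x^k=x^0$ for all $k$. Let $k$ be odd; for even $k$, exchange $s$ and $t$.

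Choose $z=(1,0,\ell_k(1,0))$. Its active constraints are $s\le1$, $2s+t\le2$, $y\ge\ell_{k-1}$ and $y\ge\ell_k$. One edge at $z$ points vertically upward, and the other three point toward

$$u_1=(0,0,0),\qquad u_2=(0,2,\ell_k(0,2)),\qquad u_3=(1,-\tfrac12,\ell_{k-1}(1,-\tfrac12)).$$

Near $z$ we have $f=1+y-3s-t$, which increases strictly along all four edges. So $z$ is a strictly local minimizer. Also $f(z)>-2$, except that $z=(1,0,0)$ and $f(z)=-2$ when $k=1$. Hence $x^k=x^0$.

Substitution gives $f(u_1)=f(u_2)=f(u_3)=-5$. The vertical ray reaches the level $-5$ at a point $u_4$ with $y>2$. Since

$$\ell_{k+1}-\ell_k=2^{-k-1}s,\qquad \ell_{k+1}-\ell_{k-1}=2^{-k-1}(s+2t),$$

the inequality $y\ge\ell_{k+1}$ is tight at the noncollinear points $u_1,u_2,u_3$, holds at $u_4$, and fails at $z$. After normalization it is therefore a vertex solution in Step 3. Choosing it gives $\bar R_{k+1}=P_{k+1}$. Every $P_k$ contains the origin, so the run never stops.

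## 4. Conclusions

For $\epsilon>0$, the finiteness of Algorithm II rests on two observations. Each Tuy cut removes a copy of $W_k$ shrunk by a fixed factor, and the valid cuts leave exactly the hull of the other vertices. Condition (1) serves only to make the points $u_i$ exist. Differentiability, strict concavity and local minimality play no part.

Example 3.1 uses degenerate vertices, particular choices of $z$ and $\pi$, and an objective that is not strictly concave. It does not settle whether Tuy's method terminates for strictly concave objectives or under other selection rules.

## References

[1] H. Tuy, Concave programming under linear constraints, *Soviet Mathematics Doklady*, **5** (1964), 1437–1440.

[2] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, Springer, 1990.

[3] A. Majthay and A. Whinston, Quasi-concave minimization subject to linear constraints, *Discrete Mathematics*, **9** (1974), 35–59.

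[4] M. Porembski, Finitely convergent cutting planes for concave minimization, *Journal of Global Optimization*, **20** (2001).

[5] P. Marcotte and S. Wu, Finding the strictly local and $\epsilon$-global minimizers of concave minimization with linear constraints, *Journal of Computational Mathematics*, **15** (1997), 327–334.

[6] G.M. Ziegler, *Lectures on Polytopes*, Springer, 1995.

[7] B. Grünbaum, *Convex Polytopes*, Interscience, 1967.

[8] G. Angulo, S. Ahmed, S.S. Dey and V. Kaibel, Forbidden vertices, *Mathematics of Operations Research*, **40** (2015), 350–360. Numbering follows arXiv:1309.2545.
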